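\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\newcommand{\ADS}{\emph{ADS}}
\newcommand{\Runtime}{\emph{Runtime}}
\newcommand{\brk}[2]{#1{\downarrow}#2}

\begin{document}

\title{The Speed Ceiling of Joint Obligations under Free Space Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the coordination method of Bozga and Sifakis, a \Runtime\ allocates free
spaces to vehicles with period $\Delta$ and never takes allocated space back.
They ask whether the method extends to joint obligations, such as keeping the
speed difference of neighboring vehicles within a constant $k$. We study this
question for vehicles that may behave in any way allowed by their contract and
their dynamics.

Consider identical vehicles with maximal acceleration $a$ and maximal
deceleration $b$, and let $k\ge b\Delta$. We prove that every \Runtime\ that
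keeps the speed of each vehicle within $k$ of that of a fixed partner, at all
times, also enforces a speed limit. Starting from rest, no vehicle exceeds
\[
V_0=\frac{(a+2b)\,k^2}{2b(a+b)\,\Delta}+\frac{ab\,\Delta}{2(a+b)}
\]
at a sampling instant. An explicit free space policy shows that this ceiling
is exact.

We also determine how much the contract must be weakened, for $k>b\Delta$. If
the \Runtime\ may take back a length $\eta$ of unused space per cycle, the
ceiling disappears exactly when $\eta\ge b\Delta^2$. If allocations expire
instead, the ceiling remains $V_0$ for every lifetime of at least $V_0/b$, and
disappears for every shorter one. These results follow from one exact formula.
It covers identical vehicles with speed-dependent dynamics, revocation that
grows with the age of an allocation, and continuous monotone pairwise speed
obligations that tolerate one cycle of braking.

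\keywords{Autonomous driving systems \and Assume-guarantee contract \and
Free space policy \and Platoon \and Impossibility result \and Lease.}
\end{abstract}

\section{Introduction}

Contracts make the design of autonomous driving systems (\ADS) manageable by
hiding the controller of each vehicle behind a small interface. A coordinator
that relies only on this interface is correct for all vehicles that respect
it. For the same reason, it must be ready for every behavior that the
interface leaves open. A contract can therefore limit the performance of all
its implementations, and such a limit does not show in a proof of safety.

One widely used interface is a distance ahead within which the vehicle must
remain able to stop. In train control it is called a movement authority, and
\cite{PlatzerQ09} verifies conditions on authorities and their updates that
keep a train controllable. The work in \cite{WangLS20} derives safe and
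efficient speed policies for a single road vehicle from its acceleration and
braking distances. Bozga and Sifakis \cite{BozgaS22} build a coordination
method on this interface. In every cycle, a \Runtime\ gives the vehicles
non-crossing \emph{free spaces}. Each vehicle guarantees that it can stop in
its free space, and the \Runtime\ guarantees that the end of a free space
never moves backward. Traffic rules that bound the speed of one vehicle are
then translated into bounds on its free space. The sequel \cite{BozgaS24}
develops a compositional method for vehicles that drive without a coordinator.

Properties of groups of vehicles have been studied with other kinds of
contracts. Headways and speed limits in a platoon are verified by linear
programming in \cite{SharfBJ22}, and gap constraints serve as a case study for
compositional shields in \cite{AdalatHB26}. Least restrictive supervisors for
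several specifications are composed in \cite{ColomboR18}. These works provide
ways to establish a property. Closer to our purpose is \cite{LinNZK26}, which
bounds the flow on a road segment under every rule that keeps crossings clear
despite arbitrary stops. That bound comes from the finite storage of the
segment. The bound proved here holds for two vehicles on an otherwise empty,
unbounded road.

Our starting point is a question in the final section of \cite{BozgaS22}: does
the free space method extend to \emph{joint obligations} of several vehicles?
The example given there is $|v_1-v_2|\le k$ for vehicles that are close to
each other. The authors suggest giving more space to the slower vehicle, under
the additional assumption that vehicles are not lazy, that is, they use the
available space as early as possible. We know of no earlier result on what can
be achieved from the contracts alone.

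We show that the obligation can be enforced from the contracts alone, but only
up to a speed of order $k^2/(b\Delta)$, where $b$ is the braking rate and
$\Delta$ the period. The reason is that unused space can be saved. To keep its
speed $v$ for one cycle, a vehicle needs about $v\Delta$ of space beyond its
braking distance. It may instead brake together with its partner and keep this
spare length, which the \Runtime\ cannot withdraw. At low speed, a spare length
of order $k^2/b$ is enough to exceed the partner's speed by more than $k$.
Hence $v\Delta$ must stay below this order. With the rates used in
\cite{BozgaS22}, a period of $0.1$\,s and $k=2$\,m/s, the resulting ceiling is
below $34$\,km/h.

The main result, Theorem~\ref{thm:main}, gives the ceiling exactly, for the
original contract and for a family of weaker contracts in which allocations
shrink as they age. It applies to identical vehicles and to obligations
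$v_i\le g(v_j)$, with $g$ continuous and nondecreasing, that tolerate one
cycle of braking. The upper bound holds on every map and for every \Runtime,
whatever its memory or computing power. The matching policy computes the spare
length of a vehicle from its current speed and those of its partners.

For constant rates and $k>b\Delta$, we obtain two sharp thresholds. The right
to take back $b\Delta^2$ per cycle, which is $3.4$\,cm in the example above,
removes the ceiling, and no smaller amount does. Expiring allocations have an
all-or-nothing effect: in the same example, a lifetime of $27$ cycles removes
the ceiling, whereas a lifetime of $28$ cycles does not raise it at all.
Expiring allocations are \emph{leases}, an idea due to \cite{GrayC89} and
applied to the safety of cyber-physical systems in \cite{TanWWBZS13}. We also
borrow the acceleration and braking distances of \cite{WangLS20}, the limit
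positions of \cite{BozgaS22}, and the standard technique of comparing a motion
with full braking and full acceleration.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:maneuvers} computes
the space needed to reach a given speed at a given time, and derives a first
bound that also holds for mixed fleets. Section~\ref{sec:ceiling} proves the
main result. Section~\ref{sec:difference} treats bounded speed differences,
including obligations restricted to nearby vehicles or to sampling instants,
and vehicles that are non-lazy except for one braking episode.
Section~\ref{sec:discussion} discusses consequences and open cases.

\section{The \ADS\ Model}\label{sec:model}

\subsection{Vehicle Dynamics}

Each of finitely many vehicles $i$ moves along an unbounded itinerary. Its
position on the itinerary is $x_i(t)$. Its speed $v_i=\dot x_i\ge 0$ is
Lipschitz and satisfies
\[
-b(v_i)\le \dot v_i\le a(v_i)\quad\mbox{almost everywhere,}
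\]
where $a,b:[0,\infty)\to(0,\infty)$ are continuous and bounded. Except in
Proposition~\ref{prop:mixed}, all vehicles have the same $a$ and $b$. The times
and distances needed to accelerate from $0$ to $v$ and to brake from $v$ to
$0$ are
\[
\alpha(v)=\!\int_0^v\!\frac{dz}{a(z)},\quad
\beta(v)=\!\int_0^v\!\frac{dz}{b(z)},\quad
A(v)=\!\int_0^v\!\frac{z\,dz}{a(z)},\quad
B(v)=\!\int_0^v\!\frac{z\,dz}{b(z)}.
\]
All four are increasing bijections of $[0,\infty)$. A vehicle \emph{brakes} if
it decelerates fully until it stops and then stays at rest. Braking from speed
$v$ for time $T$ leads to the speed
\[
\brk{v}{T}=\beta^{-1}\big((\beta(v)-T)^+\big),
\]
where $z^+=\max\{z,0\}$. No motion leads to a lower speed in that time.

The \emph{stopping point} and the \emph{stopping time} of vehicle $i$ are
$\sigma_i=x_i+B(v_i)$ and $\zeta_i=t+\beta(v_i)$. Differentiation gives, almost
everywhere,
\begin{equation}\label{eq:price}
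\dot\zeta_i=1+\dot v_i/b(v_i)\ge 0,\qquad \dot\sigma_i=v_i\,\dot\zeta_i .
\end{equation}
Thus $\sigma_i$ never decreases, and it is constant while the vehicle brakes.
Equation~\eqref{eq:price} says that postponing the stopping time costs space in
proportion to the current speed.

\subsection{Contracts with Revocation}

The \Runtime\ acts at the sampling instants $t_n=n\Delta$, $n\ge0$. At $t_n$ it
gives vehicle $i$ a free space of some length $f$, which ends at the
\emph{limit position} $\pi_i^n=x_i(t_n)+f$. In \cite{BozgaS22}, the vehicle
guarantees $\delta'+B(v')\le f$, where $\delta'$ is its displacement during the
cycle and $v'$ its final speed. In our notation this reads
\begin{equation}\label{eq:vehicle}
\sigma_i(t_{n+1})\le\pi_i^n .
\end{equation}
The \Runtime\ guarantees that free spaces are non-crossing. On a single lane,
this means that no limit position lies beyond the vehicle ahead. It also
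guarantees $f'\ge f-\delta$, that is, $\pi_i^{n+1}\ge\pi_i^n$. We make this last
guarantee a parameter.

\begin{definition}[revocation profile]
A \emph{revocation profile} is a sequence $0=r_0\le r_1\le\cdots$ in
$[0,\infty]$. A \Runtime\ with profile $r$ chooses at $t_n$ a real
\emph{grant} $q_i^n$ for each vehicle, as an arbitrary function of all motions
up to $t_n$. The limit positions are
\begin{equation}\label{eq:limit}
\pi_i^n=\max\Big\{\sigma_i(t_n),\ \max_{m\le n}\,(q_i^m-r_{n-m})\Big\}.
\end{equation}
A \emph{run} is any family of motions that obey the dynamics and
\eqref{eq:vehicle}.
\end{definition}

So a grant has receded by $r_j$ after $j$ cycles, and the braking distance is
never taken away. Three profiles are of particular interest.
\begin{itemize}
\item \emph{Irrevocable grants}: $r\equiv0$. Then \eqref{eq:limit} produces
exactly the nondecreasing sequences with $\pi_i^0\ge\sigma_i(0)$. This is the
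contract of \cite{BozgaS22}.
\item \emph{Revocation of $\eta$ per cycle}: $r_j=j\eta$. Then
\eqref{eq:limit} produces exactly the sequences with
$\pi_i^n\ge\sigma_i(t_n)$ and $\pi_i^{n+1}\ge\pi_i^n-\eta$. This is the
guarantee $f'\ge\max\{B(v),f-\delta-\eta\}$.
\item \emph{Leases of $L\ge1$ cycles}: $r_j=0$ for $j<L$, and $r_j=\infty$
otherwise.
\end{itemize}
In the first two cases, a given sequence is obtained by taking $q_i^n=\pi_i^n$.

We write $r(T)=r_{\lceil T/\Delta\rceil-1}$ for $T>0$, and $r(0)=0$. This
function is nondecreasing and left-continuous, hence lower semicontinuous.

\begin{lemma}\label{lem:grants}
The following hold in every run.
\begin{enumerate}[label=(\roman*)]
\item Whatever the later grants are, vehicle $i$ continues to satisfy
\eqref{eq:vehicle} if it brakes from some time on. It also does so if, from
$t_m$, it follows any motion with $\sigma_i(t_m+T)\le q_i^m-r(T)$ and brakes
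from $t_m+T$ on.
\item If $t\in(t_n,t_{n+1}]$ and $\sigma_i(t)>\sigma_i(t_n)$, then
$\sigma_i(t)\le q_i^m-r(t-t_m)$ for some $m\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Braking keeps $\sigma_i$ constant, and $\pi_i^n\ge\sigma_i(t_n)$ for all
$n$. For the second claim, it remains to consider the cycles with
$t_m\le t_n<t_m+T$. There $r_{n-m}\le r(T)$, so
$\sigma_i(t_{n+1})\le\sigma_i(t_m+T)\le q_i^m-r_{n-m}\le\pi_i^n$.

(ii) We have $\pi_i^n\ge\sigma_i(t)>\sigma_i(t_n)$. Hence
$\pi_i^n=q_i^m-r_{n-m}$ for some $m\le n$, and $r_{n-m}=r(t-t_m)$. \qed
\end{proof}

\subsection{Joint Obligations}

Each vehicle $i$ has a fixed nonempty set $P_i$ of other vehicles, its
\emph{partners}. A \emph{tolerance} is a continuous nondecreasing function
$g:[0,\infty)\to(0,\infty)$. It defines the obligation
\begin{equation}\label{eq:obligation}
v_i(t)\le g(v_j(t))\qquad\mbox{for all $t\ge0$, all $i$ and all $j\in P_i$.}
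\end{equation}
For a symmetric partner relation and $g(y)=y+k$, this is $|v_i-v_j|\le k$. A
\Runtime\ \emph{enforces} the obligation from an initial state if all its runs
from that state satisfy \eqref{eq:obligation} and have non-crossing free
spaces.

The \emph{margin} $\ell(y)=\beta(g(y))-\beta(y)$ is the amount by which the
stopping time of a vehicle may exceed that of a partner with speed $y$. We call
$g$ \emph{regular} if $\ell\ge\Delta$ everywhere and $\ell$ is nonincreasing.
The first condition says that two partners with equal speeds keep the
obligation when one brakes for a cycle and the other holds its speed.

The second condition costs no generality. Given $g$ with $\ell\ge\Delta$, define
$g^*\le g$ by
\[
\beta(g^*(y))=\beta(y)+\min_{z\le y}\ell(z)
=\min_{z\le y}\big\{\beta(g(z))+\beta(y)-\beta(z)\big\}.
\]
Then $g^*$ is continuous, nondecreasing and regular. Suppose that
$v_i>g^*(v_j)$ at some time, and let $z\le v_j$ attain the minimum. If all
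vehicles brake from then on, the speed of $i$ exceeds $g(z)$ when that of $j$
reaches $z$. Hence a \Runtime\ enforces $g$ if and only if it enforces $g^*$.

\begin{definition}[speed ceiling]
The \emph{ceiling} $V(g,r)$ is the supremum of the sampled speeds $v_i(t_n)$
over all maps, all initial states with every vehicle at rest, all Runtimes with
profile $r$ that enforce \eqref{eq:obligation} from that state, and all their
runs.
\end{definition}

The supremum includes the most favorable runs. A finite ceiling therefore
binds even vehicles that cooperate perfectly.

\section{Cheapest Maneuvers within a Free Space}\label{sec:maneuvers}

The \emph{cost} of a motion is the advance of its stopping point. We compute
the least cost of reaching a given speed at a given time. Let $G=\alpha+\beta$,
and let $\gamma$ be the inverse of $G$, extended by $0$ to negative arguments.
For $u,\lambda\ge0$ define
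\begin{equation}\label{eq:W}
W(u,\lambda)=\int_{G(u)-\lambda}^{G(u)}\gamma(\xi)\,d\xi .
\end{equation}

\begin{lemma}\label{lem:W}
The function $W$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is continuous and nondecreasing in both arguments. For $\lambda>0$ it
is strictly increasing and unbounded in $u$.
\item $W(u,\lambda)\le\min\{u\lambda,\ A(u)+B(u)\}$.
\item If $u\le M$, $\lambda\ge\mu\ge0$ and $d\ge0$, then
\[
W(u,\lambda+d)-W(u,\lambda)\le W(M,\mu+d)-W(M,\mu).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\gamma$ is continuous, nonnegative and nondecreasing, and it is
strictly increasing and unbounded on $[0,\infty)$. This gives (i). For (ii), use
$\gamma(G(u))=u$ and $\int_0^{G(u)}\gamma=\int_0^u zG'(z)\,dz=A(u)+B(u)$. The
two sides of (iii) are integrals of $\gamma$ over intervals of length $d$, whose
right ends satisfy $G(u)-\lambda\le G(M)-\mu$. \qed
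\end{proof}

\begin{lemma}\label{lem:cost}
Let $u,v\ge0$, $T>0$ and $\lambda=\beta(u)+T-\beta(v)$. A vehicle can go from
speed $v$ to speed $u$ in time $T$ if and only if $\lambda\ge0$ and
$\alpha(u)\le\alpha(v)+T$. The least cost of doing so is $W(u,\lambda)$. It is
attained by a \emph{cheapest maneuver}, which first brakes and then
accelerates fully.
\end{lemma}
\begin{proof}
Consider such a motion on $[0,T]$, with speed $v(t)$. Since $\zeta$ is
nondecreasing, $\lambda=\zeta(T)-\zeta(0)\ge0$. The acceleration bound gives
$\alpha(v(t))\ge\alpha(u)-(T-t)$, which at $t=0$ is the second condition.
Adding $\beta(v(t))=\zeta(t)-t$ and using $\zeta(T)=T+\beta(u)$, we get
$G(v(t))\ge G(u)-\zeta(T)+\zeta(t)$. Therefore
\begin{equation}\label{eq:pointwise}
v(t)\ge\gamma\big(G(u)-\zeta(T)+\zeta(t)\big).
\end{equation}
Multiply by $\dot\zeta\ge0$ and integrate. By \eqref{eq:price}, the cost is at
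least $W(u,\lambda)$.

Conversely, assume the two conditions and take
\[
v(t)=\max\big\{\brk{v}{t},\ \alpha^{-1}\big((\alpha(u)-T+t)^+\big)\big\}.
\]
The conditions give $v(0)=v$ and $v(T)=u$. The first term is nonincreasing and
the second is nondecreasing, so the vehicle decelerates fully, possibly rests,
and then accelerates fully. During deceleration $\dot\zeta=0$. At rest and
during acceleration, \eqref{eq:pointwise} is an equality. Hence the cost is
exactly $W(u,\lambda)$. \qed
\end{proof}

The bound $W(u,\lambda)\le A(u)+B(u)$ does not depend on the initial speed.
This already limits the original contract, under weak assumptions.

\begin{proposition}\label{prop:mixed}
Let $r\equiv0$ and allow the vehicles to have different dynamics. Suppose that,
for some $i\ne j$, all runs from an initial state at rest satisfy
\[
v_j(t_n)=0\ \Longrightarrow\ v_i(t_n)\le k\qquad\mbox{for all $n$.}
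\]
Then, in each of these runs, the mean speed of $i$ on every interval $[0,t_n]$
is at most $(A(k)+B(k))/\Delta$, where $A$ and $B$ are those of vehicle $i$.
\end{proposition}
\begin{proof}
Suppose $\pi_i^n-\sigma_i(t_n)>A(k)+B(k)$ in some run. Choose $u>k$ with
$A(u)+B(u)\le\pi_i^n-\sigma_i(t_n)$. From $t_n$ on, let all vehicles brake to
rest. Then let $i$ accelerate fully, starting at a moment such that it reaches
speed $u$ at a sampling instant, and let it brake again. Its stopping point
stays at or before $\pi_i^n$, so this is a run, and it contradicts the
hypothesis. Thus $\sigma_i$ advances by at most $A(k)+B(k)$ per cycle. The claim
follows from $x_i\le\sigma_i$ and $x_i(0)=\sigma_i(0)$. \qed
\end{proof}

\section{Speed Limits implied by Joint Obligations}\label{sec:ceiling}

Throughout this section, $g$ is a regular tolerance and $r$ is any revocation
profile. The ceiling comes from a comparison of two costs. For two partners at
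speed $M$, being faster than $M$ after one cycle costs more than
$W(M,\Delta)$. If one partner brakes, it reaches speed $y$ after time
$\beta(M)-\beta(y)$, and the other can be at speed $g(y)$ at that moment for the
cost $W(g(y),\ell(y))$.

\begin{definition}[barrier]
A speed $M\ge0$ is a \emph{barrier} if some $y\in[0,M]$ satisfies
\begin{equation}\label{eq:barrier}
W\big(g(y),\ell(y)\big)+r\big(\beta(M)-\beta(y)\big)\le W(M,\Delta).
\end{equation}
\end{definition}

Since $\ell(y)\ge\Delta$, inequality \eqref{eq:barrier} implies
$W(g(y),\Delta)\le W(M,\Delta)$, and hence
\begin{equation}\label{eq:gM}
g(y)\le M .
\end{equation}

\subsection{No Runtime Crosses a Barrier}

The comparison above concerns equal speeds and a fresh grant. A \Runtime\ could
try to avoid it by letting the vehicles take turns at being faster, or by
issuing a large grant early, at a low speed. The next theorem excludes all such
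strategies.

\begin{theorem}\label{thm:barrier}
Let $M$ be a barrier, and consider a run of a \Runtime\ with profile $r$ that
enforces \eqref{eq:obligation}. Suppose that all speeds are at most $M$ at every
instant $t_m$ with $m\le n$ and $r_{n-m}<\infty$. Then all speeds are at most
$M$ at every sampling instant after $t_n$.
\end{theorem}
\begin{proof}
It suffices to prove the claim at $t_{n+1}$, since the hypothesis then holds
for $n+1$. Let $y$ satisfy \eqref{eq:barrier}, and put $\kappa=g(y)\le M$ and
$T=\beta(M)-\beta(y)$.

Suppose that $u=v_i(t_{n+1})>M$. As $v_i(t_n)\le M$, the stopping point of $i$
has advanced during this cycle. By Lemma~\ref{lem:grants}(ii), there is
$m\le n$ such that
\[
\sigma_i(t_{n+1})\le q_i^m-r(T_1),\qquad T_1=t_{n+1}-t_m\ge\Delta .
\]
In particular $r_{n-m}=r(T_1)$ is finite, so all speeds at $t_m$ are at most
$M$. Write $v=v_i(t_m)$ and $Q=q_i^m-\sigma_i(t_m)$. Lemma~\ref{lem:cost} gives
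\begin{equation}\label{eq:paid}
\alpha(u)\le\alpha(v)+T_1,\qquad
W\big(u,\beta(u)+T_1-\beta(v)\big)+r(T_1)\le Q .
\end{equation}

We construct a second run that violates the obligation. It agrees with the
first up to $t_m$, so it contains the same grant $q_i^m$. Let
$T'=\max\{T,T_1\}$ and $u'\in(\kappa,u)$. From $t_m$ on, all vehicles other than
$i$ brake. Vehicle $i$ performs the cheapest maneuver from $v$ to $u'$ in time
$T'$, and then brakes. This maneuver exists, because
$\alpha(u')<\alpha(u)\le\alpha(v)+T'$ and
\[
\lambda':=\beta(u')+T'-\beta(v)>\beta(\kappa)+T-\beta(M)=\ell(y)>0 .
\]
At time $t_m+T'$, a partner of $i$ has speed at most $\brk{M}{T}=y$, whereas $i$
has speed $u'>g(y)$. So the obligation is violated. By
Lemma~\ref{lem:grants}(i), these motions form a run as soon as
\begin{equation}\label{eq:afford}
W(u',\lambda')+r(T')\le Q .
\end{equation}
We show that \eqref{eq:afford} holds for all $u'$ close enough to $\kappa$.
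\begin{itemize}
\item If $T'=T_1$, it follows from \eqref{eq:paid} and the monotonicity of $W$.
\item If $T'=T$, let $d=\beta(M)-\beta(v)\ge0$. Since $u>M$ and $T_1\ge\Delta$,
\eqref{eq:paid} gives $W(M,\Delta+d)<Q$. Since $\kappa\le M$ and
$\ell(y)\ge\Delta$, Lemma~\ref{lem:W}(iii) gives
\[
W(\kappa,\ell(y)+d)-W(\kappa,\ell(y))\le W(M,\Delta+d)-W(M,\Delta).
\]
Adding \eqref{eq:barrier}, we obtain
\[
W(\kappa,\ell(y)+d)+r(T)\le W(M,\Delta+d)<Q .
\]
As $u'$ decreases to $\kappa$, the value $\lambda'$ tends to $\ell(y)+d$. Hence
\eqref{eq:afford} follows from the continuity of $W$.
\end{itemize}
This contradicts the assumption that the \Runtime\ enforces the obligation. \qed
\end{proof}

\subsection{A Matching Free Space Policy}

For a vehicle with speed $v$ and a partner with speed $w$, define the
\emph{spare length}
\begin{equation}\label{eq:S}
S(v,w)=\inf_{T>0}\Big\{W\Big(g(\brk{w}{T}),\,
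\big[\beta(g(\brk{w}{T}))+T-\beta(v)\big]^+\Big)+r(T)\Big\}.
\end{equation}
It is nonnegative, and it is finite because $r(\Delta)=0$.

\begin{theorem}\label{thm:policy}
Suppose that the obligation holds at time $0$ and that all grants satisfy
\begin{equation}\label{eq:rule}
q_i^n\le\sigma_i(t_n)+S\big(v_i(t_n),v_j(t_n)\big)\qquad
\mbox{for all $j\in P_i$.}
\end{equation}
Then every run satisfies \eqref{eq:obligation}.
\end{theorem}
\begin{proof}
Suppose that $v_i(t)>g(v_j(t))$ with $j\in P_i$. Let $t'\le t$ be the first time
at which $\sigma_i$ takes the value $\sigma_i(t)$.

We first show that the obligation is already violated at $t'$. On $[t',t]$ the
point $\sigma_i$ is constant and $x_i$ is nondecreasing, so $v_i\ge v_i(t)>0$
there. By \eqref{eq:price}, $\zeta_i$ is constant on this interval. Put
$w=v_j(t')$ and $z=\brk{w}{(t-t')}$, so that $z\le w$ and $z\le v_j(t)$. Since $g$
is nondecreasing and $\ell$ is nonincreasing,
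\begin{align*}
\beta(v_i(t'))&=\beta(v_i(t))+t-t'>\beta(g(z))+t-t'\\
&=\beta(z)+t-t'+\ell(z)\ge\beta(w)+\ell(w)=\beta(g(w)).
\end{align*}
Thus $v_i(t')>g(v_j(t'))$. In particular $t'>0$.

Let $t'\in(t_n,t_{n+1}]$. By the choice of $t'$, we have
$\sigma_i(t')>\sigma_i(t_n)$. Lemma~\ref{lem:grants}(ii) gives $m\le n$ with
$\sigma_i(t')\le q_i^m-r(T)$, where $T=t'-t_m$. Put
\[
u_0=g\big(\brk{v_j(t_m)}{T}\big),\qquad
\lambda_0=\beta(u_0)+T-\beta(v_i(t_m)).
\]
Then $u_0\le g(v_j(t'))<v_i(t')$, and we claim that
\[
\sigma_i(t')-\sigma_i(t_m)>W(u_0,\lambda_0^+).
\]
For $\lambda_0>0$ this follows from Lemmas~\ref{lem:cost} and~\ref{lem:W}(i).
For $\lambda_0\le0$ the right side is zero and the left side is positive.
Consequently
\[
q_i^m-\sigma_i(t_m)>W(u_0,\lambda_0^+)+r(T)\ge S\big(v_i(t_m),v_j(t_m)\big),
\]
which contradicts \eqref{eq:rule}. \qed
\end{proof}

Rule \eqref{eq:rule} is only an upper bound on grants. It can therefore be
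combined with other traffic rules by taking the minimum of the bounds, as is
done in \cite{BozgaS22}.

\subsection{The Exact Ceiling}

\begin{theorem}\label{thm:main}
For identical vehicles, a regular tolerance $g$ and any revocation profile $r$,
\[
V(g,r)=\inf\{M : M\mbox{ is a barrier}\},
\]
where $\inf\emptyset=\infty$. In particular, the ceiling does not depend on the
number of vehicles or on the nonempty partner sets, and it is finite for
$r\equiv0$. Every speed $U<V(g,r)$ can be exceeded from rest on a single lane,
with any constant gap $D>B(U)+U\Delta$ between consecutive vehicles.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:barrier} with $n=0$ shows that $V(g,r)\le M$ for every barrier
$M$. For $r\equiv0$, barriers exist by Lemma~\ref{lem:W}(i).

Conversely, let $U\ge0$ be smaller than the infimum of the barriers, and let
$D>B(U)+U\Delta$. Place the vehicles at rest on one lane with gaps $D$. Let each
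grant be the minimum of the bounds \eqref{eq:rule} and the current position of
the vehicle ahead, if there is one. Positions never decrease, so induction
using \eqref{eq:vehicle} and \eqref{eq:limit} shows that no limit position lies
beyond the vehicle ahead. By Theorem~\ref{thm:policy}, this \Runtime\ enforces
the obligation.

On the compact set $0\le y\le v\le U$, the function
\[
F(v,y)=W(g(y),\ell(y))+r(\beta(v)-\beta(y))-W(v,\Delta)
\]
is lower semicontinuous. It is positive, since no $v\le U$ is a barrier. Hence
$F\ge\varepsilon$ there for some $\varepsilon>0$, and we may take
$\varepsilon\le D-B(U)-U\Delta$.

Consider the terms of \eqref{eq:S} for $w=v\le U$. A term with $T\le\beta(v)$
equals $F(v,\brk{v}{T})+W(v,\Delta)$. A term with $T>\beta(v)$ is at least
$F(v,0)+W(v,\Delta)$. Together with Lemma~\ref{lem:W}(ii), this gives
\begin{equation}\label{eq:room}
W(v,\Delta)+\varepsilon\le\min\{S(v,v),\ D-B(v)\}\qquad(0\le v\le U).
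\end{equation}
By uniform continuity, there is $h>0$ such that, for all $v\in[0,U]$,
\[
\alpha(v+h)\le\alpha(v)+\Delta,\qquad
W\big(v+h,\beta(v+h)+\Delta-\beta(v)\big)\le W(v,\Delta)+\varepsilon .
\]
As long as $nh\le U$, let every vehicle perform in cycle $n$ the cheapest
maneuver from speed $nh$ to speed $(n+1)h$. Afterwards let all vehicles brake.
The gaps remain equal to $D$, and by \eqref{eq:room} each maneuver is covered by
the current grant. This is a run in which the sampled speeds exceed $U$. \qed
\end{proof}

\section{Bounded Speed Differences}\label{sec:difference}

\subsection{The Ceiling and Two Thresholds}

In this section $a$ and $b$ are constants, the partner relation is symmetric,
and the obligation is $|v_i-v_j|\le k$. Then $g(y)=y+k$ and $\ell\equiv k/b$, so
$g$ is regular exactly when $k\ge b\Delta$. Put
\[
\theta=\frac{ab}{a+b},\qquad s=\frac{(a+2b)\,k^2}{2b(a+b)},\qquad
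V_0=V_0(k)=\frac{s}{\Delta}+\frac{\theta\Delta}{2}.
\]

\begin{theorem}\label{thm:closed}
Let $k\ge b\Delta$. If some index $j\ge0$ satisfies
\begin{equation}\label{eq:index}
V_0+r_j/\Delta\le(j+1)\,b\Delta ,
\end{equation}
then the ceiling is $V_0+r_j/\Delta$ for the least such $j$, and this speed is a
barrier with $y=0$. Otherwise the ceiling is infinite.
\end{theorem}
\begin{proof}
Here $\gamma(\xi)=\theta\xi^+$, so
$W(u,\lambda)=u\lambda-\theta\lambda^2/2$ whenever $\theta\lambda\le u$. Since
$\theta<b$, we obtain
\[
W(y+k,k/b)=s+yk/b,\qquad W(M,\Delta)=s+(M-V_0)\Delta\quad\mbox{for }M\ge k .
\]
From $W(k,\Delta)\le W(k,k/b)=s$ we get $V_0\ge k$. By \eqref{eq:gM}, every
barrier is at least $k$. Hence \eqref{eq:barrier} is equivalent to
\[
yk/b+r\big((M-y)/b\big)\le(M-V_0)\Delta .
\]
As $k/b\ge\Delta$, if $(M,y)$ satisfies this inequality then so does $(M-y,0)$.
By Theorem~\ref{thm:main}, the ceiling is the infimum of the solutions of
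$r(M/b)\le(M-V_0)\Delta$.

For $jb\Delta<M\le(j+1)b\Delta$ we have $r(M/b)=r_j$. So this interval contains
a solution exactly when \eqref{eq:index} holds. Let $j$ be the least such
index. Then $V_0+r_j/\Delta>jb\Delta$. This is clear for $j=0$, and for $j>0$ it
follows from $r_j\ge r_{j-1}$ and the failure of \eqref{eq:index} at $j-1$.
Therefore $V_0+r_j/\Delta$ lies in the interval and is the least solution. \qed
\end{proof}

\begin{corollary}\label{cor:thresholds}
Let $k\ge b\Delta$.
\begin{enumerate}[label=(\roman*)]
\item Under the contract of \cite{BozgaS22}, the ceiling is $V_0$.
\item With leases of $L$ cycles, the ceiling is $V_0$ if $L\Delta\ge V_0/b$, and
it is infinite otherwise.
\item Let $k>b\Delta$. With revocation of $\eta$ per cycle, the ceiling is
infinite if $\eta\ge b\Delta^2$. Otherwise it equals
\[
V_0+\frac{\eta}{\Delta}
\left\lceil\frac{(V_0-b\Delta)\Delta}{b\Delta^2-\eta}\right\rceil .
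\]
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), condition \eqref{eq:index} holds for large $j$. In (ii), it holds for
some $j$ exactly when it holds for $j=L-1$. In (iii), it reads
$(V_0-b\Delta)\Delta\le j(b\Delta^2-\eta)$, and the left side is positive because
$V_0\ge k>b\Delta$. \qed
\end{proof}

For $r\equiv0$ and $v\le w+k$, the terms of \eqref{eq:S} are nonincreasing in
$T$ up to $T=w/b$ and nondecreasing afterwards. Hence
\[
S(v,w)=W\big(k,(k+w-v)/b\big).
\]
The optimal policy thus gives the larger spare length to the slower vehicle, in
line with the suggestion of \cite{BozgaS22}, and its safety does not require
non-lazy vehicles. Table~\ref{tab:values} evaluates
Corollary~\ref{cor:thresholds} for the rates used in that paper.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c|c|c}\hline
$\Delta$ (s) & $k$ (m/s) & $V_0$ (km/h) & longest lease without & least $\eta$ without\\
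 & & & a ceiling (cycles) & a ceiling (m)\\ \hline
1   & 5 & 23.5 & 1  & 3.4\\
0.1 & 1 & 8.6  & 7  & 0.034\\
0.1 & 2 & 33.6 & 27 & 0.034\\
0.1 & 3 & 75.4 & 61 & 0.034\\ \hline
\end{tabular}
\caption{\label{tab:values}Ceilings and thresholds for $a=2.5$\,m/s$^2$ and
$b=3.4$\,m/s$^2$.}
\end{table}

Long leases have a further effect. High speeds can be maintained, but they
cannot be regained after a sufficiently long slowdown.

\begin{proposition}\label{prop:hysteresis}
Let $k>b\Delta$, and consider leases of $L$ cycles with $L\Delta\ge V_0/b$. For
every sufficiently large $v$, some \Runtime\ enforces the obligation for a
platoon that starts at speed $v$ with gaps $B(v)+v\Delta$, and allows it to keep
this speed forever. However, under every enforcing \Runtime, once all speeds
are at most $V_0$ at $L$ consecutive sampling instants, they are at most $V_0$
at all later ones.
\end{proposition}
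\begin{proof}
Use the \Runtime\ from the proof of Theorem~\ref{thm:main}. For $v\ge bL\Delta$,
formula \eqref{eq:S} gives $S(v,v)=s+k(v/b-L\Delta)$. Since $k/b>\Delta$, this
exceeds $v\Delta$ for large $v$, and $v\Delta$ is the cost of one cycle at
constant speed. The second claim is Theorem~\ref{thm:barrier} for the barrier
$V_0$. \qed
\end{proof}

\subsection{Weaker Obligations and Non-lazy Vehicles}

The example in \cite{BozgaS22} differs from our setting in three respects. It
concerns only vehicles that are close to each other, its rules are evaluated at
sampling instants, and its vehicles are assumed not to be lazy. We examine
these one at a time. Let $k\ge b\Delta$, and let $r$ be a profile with a finite
ceiling $V$.

\begin{proposition}\label{prop:close}
Consider a straight road with one or more lanes and a common longitudinal
coordinate. Suppose that a \Runtime\ with profile $r$ enforces, from rest, only
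the obligation
\[
|x_i-x_j|\le R\ \Longrightarrow\ |v_i-v_j|\le k .
\]
Put $R'=R-kV/b-k^2/(2\min\{a,b\})$. Take any run in which, at every sampling
instant, each vehicle is at distance less than $R'$ from some other vehicle.
Then all its sampled speeds are at most $V$. If $R'>B(V)+V\Delta$, this bound is
exact already on a single lane.
\end{proposition}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:barrier} with $M=V$ and $y=0$. As the
partner of $i$, take a vehicle $j$ at distance less than $R'$ at time $t_m$. We
only have to check that, in the second run, $i$ and $j$ are within distance $R$
at time $t_m+T'$.

At that time $j$ rests at $\sigma_j(t_m)$, and $i$ is at
$\sigma_i(t_m)+W(u',\lambda')-B(u')$. By Lemma~\ref{lem:W}(ii), the position of
$i$ differs from $\sigma_i(t_m)$ by at most
$\max\{A(u'),B(u')\}=u'^2/(2\min\{a,b\})$. At $t_m$ the two speeds are at most
$V$ and differ by at most $k$, so the braking distances differ by at most
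$kV/b$. The final distance is therefore at most
\[
|x_i(t_m)-x_j(t_m)|+kV/b+u'^2/(2\min\{a,b\}),
\]
which is less than $R$ for $u'$ close to $k$. For exactness, apply
Theorem~\ref{thm:main} with all pairs as partners and $D=B(V)+V\Delta$. \qed
\end{proof}

\begin{proposition}\label{prop:sampled}
Let $r\equiv0$, and require $|v_i-v_j|\le k$ of partners only at sampling
instants. Then the ceiling lies between $V_0(k)$ and $V_0(k+(a+b)\Delta/2)$.
\end{proposition}
\begin{proof}
The difference $v_i-v_j$ is $(a+b)$-Lipschitz, and every time is within
$\Delta/2$ of a sampling instant. So the sampled obligation implies
\eqref{eq:obligation} with the constant $k+(a+b)\Delta/2$. It is implied by
\eqref{eq:obligation} with the constant $k$. Apply
Corollary~\ref{cor:thresholds}(i) to both. \qed
\end{proof}

For fixed $a$, $b$ and $k$, the ratio of these two bounds tends to $1$ as
$\Delta\to0$.

Finally, call a vehicle \emph{eager} if it accelerates fully whenever its
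stopping point is before its limit position, and brakes otherwise. This is the
accelerate-then-brake policy of \cite{WangLS20}, without a speed limit. The next
result shows that assuming eager vehicles does not lift the ceiling if each may
also brake once on its own initiative, for example for a pedestrian.

\begin{proposition}\label{prop:eager}
Suppose that every vehicle is eager, except that it may brake during one time
interval of its choice. If a \Runtime\ with profile $r$ enforces
\eqref{eq:obligation} from rest for such vehicles, then all sampled speeds are
at most $V$ in the run in which no vehicle uses the exception.
\end{proposition}
\begin{proof}
Apply the proof of Theorem~\ref{thm:barrier} to this run. Up to the violation,
the second run uses the exception at most once per vehicle, starting at $t_m$.
The vehicles other than $i$ brake until $t_m+T'$. Vehicle $i$ brakes and then
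accelerates fully until $t_m+T'$. During this acceleration its stopping point
increases strictly, so by \eqref{eq:afford} it stays before the limit position
until that time. The acceleration is thus eager behavior. After the violation,
let all vehicles be eager. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

The results answer the question of \cite{BozgaS22} for regular pairwise speed
obligations between identical vehicles. The free space method extends to these
obligations through the additional bound \eqref{eq:rule}. Under the original
contract, the extension always has a finite speed ceiling, and no other free
space policy can raise it.

The cause is the guarantee $f'\ge f-\delta$. Collision avoidance needs only
that the free spaces are non-crossing and contain the braking distances, and
\eqref{eq:limit} preserves the latter for every profile. For constant rates and
$k>b\Delta$, Corollary~\ref{cor:thresholds} identifies
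\[
f'\ge\max\{B(v),\ f-\delta-b\Delta^2\}
\]
as the strongest guarantee of this form that has no ceiling. It does not depend
on $k$ or $a$, and it leaves the vehicle contract unchanged. Leases need more
care. By Proposition~\ref{prop:hysteresis}, a lease that is too long can pass
tests at cruising speed and still keep a platoon slow after its first prolonged
stop.

Several cases remain open. For vehicles with different dynamics, we have proved
only the upper bound of Proposition~\ref{prop:mixed}, for irrevocable grants. We
have not determined the ceiling for margins smaller than one cycle, for
obligations that do not decompose into pairs, or for a \Runtime\ that receives
delayed measurements. Lemma~\ref{lem:cost} concerns a single vehicle and remains
available in all these cases. The missing step is a replacement for the
comparison with a common speed $M$, on which the exact formula rests.

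\end{document}
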